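# Finite-Sample Analysis of Least-Squares Policy Iteration with Tight Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a new performance bound for least-squares policy iteration (LSPI) with on-policy trajectories. Let $H=1/(1-\gamma)$. The bound of Lazaric, Ghavamzadeh and Munos (2012) multiplies the approximation error by $H^{5/2}$, has an estimation error of order $H^4/\sqrt n$, and degrades with the smallest eigenvalue of the Gram matrix. We remove the eigenvalue and, up to logarithms, reduce the two quantities to $HM$ and $H^2M/\sqrt n$. Here $M\le H$ is at most a constant times the product of the mixing time and the coverage constant of the greedy policies. For fixed mixing and coverage, the horizon exponents thus fall from $5/2$ and $4$ to $1$ and $2$. No assumption is added. Two examples show that these exponents cannot be lowered for LSPI in a bound of this form.

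**Keywords:** reinforcement learning, least-squares policy iteration, Bellman residual, error propagation, mixing, lower bounds

## 1. Introduction

Least-squares policy iteration (Lagoudakis and Parr, 2003) alternates a greedy improvement step with policy evaluation by least-squares temporal-difference learning (LSTD; Bradtke and Barto, 1996) in a $d$-dimensional linear space $\mathcal F$. Lazaric et al. (2012, Theorem 8) analyzed the case in which each policy is evaluated on one trajectory of length $n$. For rewards bounded by $R$, and leaving out logarithms, mixing parameters and some further terms, their bound on $\|V^*-V^{\pi_K}\|_\sigma$ is

$$\sqrt\Gamma\,\Big(H^{5/2}E_0+H^4RL\sqrt{d/(\nu n)}\Big).$$

Here $E_0$ is the error of approximating the value functions of greedy policies in $\mathcal F$, $L$ bounds the features, and $\nu$ is a lower bound on the eigenvalues of their Gram matrix. The factor $\Gamma=CC_{\sigma,\mu}$ is the product of a coverage constant and a concentrability coefficient. With the same conventions, we prove the bound

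$$\sqrt\Gamma\,\Big(HM\,E_0+H^2MR\sqrt{d/n}\Big),\qquad M=\min\{H,16C\tau\},$$

where $\tau$ is the mixing time of the greedy policies. We truncate the estimates at $2V_{\max}$ rather than $V_{\max}$, which amounts to giving the same algorithm the reward bound $2R$.

Later work has mostly concerned policy evaluation. Tagorti and Scherrer (2015) treated LSTD($\lambda$), and Li et al. (2023) and Duan and Wainwright (2022) obtained sharper and instance-dependent rates. These results depend on spectral or boundedness properties of the features. For TD(0) with independent transitions, Kobeissi and Berthier (2026) obtained a leading term free of the smallest eigenvalue. Chen et al. (2026) showed that no nontrivial scale-invariant bound exists for least squares under a general martingale design when $d\ge2$, so removing $\nu$ must use some property of the chain. Mou et al. (2020) showed that the factor $\sqrt H$ in the value error of LSTD (Tsitsiklis and Van Roy, 1997) is unavoidable. We bypass it by bounding temporal differences of the error, a viewpoint close to the Dirichlet norm analyses of Ollivier (2018) and Liu and Olshevsky (2020).

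For the greedy step, the propagation bounds of Munos (2003) and Antos et al. (2008) cost $H^2$. This is tight for general MDPs (Bertsekas and Tsitsiklis, 1996), even with on-policy evaluation (Russo, 2020). Better guarantees are known for non-stationary policies (Scherrer and Lesner, 2012), and for mirror descent in terms of the mismatch between optimal and current occupancy measures (Alfano et al., 2023). The closest result for greedy steps is due to Murthy et al. (2023). It concerns the average reward and sup-norm errors, and its amplification factor is the inverse of the smallest stationary probability, hence at least the number of states. To our knowledge, no earlier result improves on $H^2$ for the last greedy iterate with weighted $\ell_2$ errors under the assumptions of Lazaric et al. (2012).

Our analysis has four parts. **1)** The Bellman residual of LSTD is controlled by the approximation error with no horizon factor and no closure condition on $\mathcal F$. **2)** On a mixing chain, the noise in LSTD can be bounded without reference to the Gram matrix. **3)** Greedy policy iteration forgets evaluation errors after about $C\tau$ iterations, even if the optimal policy does not mix. **4)** LSPI itself attains the resulting horizon dependence on explicit MDPs.

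Sections 2 and 3 fix the notation and the algorithm. Section 4 bounds the error along the trajectory, and Section 5 extends the bound to the stationary distribution. Section 6 contains the main theorem and the lower bounds, and Section 7 lists what remains open. The concentration arguments are in the appendix.

## 2. Preliminaries

We consider an MDP with a closed bounded state space $\mathcal X\subset\mathbb R^s$, finitely many actions, rewards $|r|\le R$ and discount factor $\gamma\in(0,1)$. Set $H=1/(1-\gamma)$ and $V_{\max}=HR$. A deterministic policy $\pi$ has kernel $P^\pi$, Bellman operator $\mathcal T^\pi f=r^\pi+\gamma P^\pi f$, value function $V^\pi$ and, when it exists, stationary distribution $\rho^\pi$. We drop $\pi$ when it is fixed. The optimal value function is $V^*$.

For a measure $\rho$ we write $\rho f=\int f\,d\rho$ and $\|f\|_\rho^2=\rho f^2$. The notation $\lesssim$ hides universal constants only. The space $\mathcal F$ is spanned by bounded measurable features $\phi=(\varphi_1,\dots,\varphi_d)^\top$, which may be linearly dependent. We write $\tilde f$ for the truncation of $f$ to $[-2V_{\max},2V_{\max}]$.

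For a stationary chain, let $\theta_m(x)=\sup_A|P^m(A|x)-\rho(A)|$. The $\beta$-mixing coefficients are $\beta_m=\rho\theta_m$, and for bounded $f$,

$$|P^mf-\rho f|\le2\|f\|_\infty\theta_m. \tag{1}$$

We measure Bellman residuals with the Huber-type loss $\psi(u)=Ru^2/(R+|u|)$. It is even and convex, $\sqrt\psi$ is 1-Lipschitz, and

$$\tfrac12\min\{u^2,R|u|\}\le\psi(u)\le\min\{u^2,R|u|\},\qquad \psi(u+v)\le2\psi(u)+2\psi(v). \tag{2}$$

## 3. Pathwise LSTD

We use the estimator of Lazaric et al. (2012). Given a trajectory $X_1,\dots,X_n$, equip $\mathbb R^n$ with $\langle y,z\rangle_n=\frac1n\sum_ty_tz_t$. Let $\Phi$ have rows $\phi(X_t)^\top$, and let $\widehat\Pi$ be the orthogonal projection onto its column space. Put $v_t=V(X_t)$ and $r_t=r^\pi(X_t)$. Define $(\widehat Py)_t=y_{t+1}$ for $t<n$, $(\widehat Py)_n=0$, and $\widehat{\mathcal T}y=r+\gamma\widehat Py$.

Since $\widehat P$ is non-expansive, $\widehat\Pi\widehat{\mathcal T}$ has a unique fixed point $\hat v$. It equals $\Phi\hat\alpha$, where $\hat\alpha=A^+\Phi^\top r$ and $A=\Phi^\top(I-\gamma\widehat P)\Phi$. The output $W$ is the truncation of $\phi^\top\hat\alpha$.

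## 4. Markov Design Bound

We begin with a deterministic inequality. Define the noise $\xi_t=\gamma\big(V(X_{t+1})-PV(X_t)\big)$ for $t<n$, and $\xi_n=0$.

**Theorem 1** *Let $e=\hat v-v$ and $S^2=\|(I-\gamma\widehat P)e\|_n^2+(1-\gamma^2)\|e\|_n^2$. On every trajectory,*

$$S\le2\|v-\widehat\Pi v\|_n+\frac{2\|\widehat\Pi\xi\|_n}{\sqrt{1-\gamma^2}}+\frac{3V_{\max}}{\sqrt n}.$$

**Remark 1** The same proof in $L^2(\rho)$, where there is no noise and no last sample, shows that the model-based LSTD solution $f$ satisfies $\|\mathcal Tf-f\|_\rho\le2\inf_{f'\in\mathcal F}\|V-f'\|_\rho$. Bounding the residual through the value error loses a factor $\sqrt H$.

**Proof** Put $D=(I-\gamma\widehat P)e$, $q=e-\widehat\Pi e=\widehat\Pi v-v$, $a=\|q\|_n$ and $\omega=V_{\max}/\sqrt n$. Expanding $\|e-D\|_n^2\le\gamma^2\|e\|_n^2$ gives $S^2\le2\langle e,D\rangle_n$.

The vector $\widehat{\mathcal T}v-v$ agrees with $\xi$ except in its last coordinate, which is $z=-\gamma PV(X_n)$. Since $\hat v-\widehat{\mathcal T}\hat v=D-(\widehat{\mathcal T}v-v)$ is orthogonal to $\widehat\Pi e$,

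$$\langle e,D\rangle_n=\langle q,D\rangle_n+\langle e,\widehat\Pi\xi\rangle_n+z(\widehat\Pi e)_n/n.$$

As $e_n=D_n$, we have $|(\widehat\Pi e)_n|=|D_n-q_n|\le\sqrt n(S+a)$. Hence $S^2\le2mS+2a\omega$, where $m=a+\omega+\|\widehat\Pi\xi\|_n/\sqrt{1-\gamma^2}$. It follows that $S\le m+\sqrt{m^2+2a\omega}\le2m+\omega$. ■

## 5. Generalization Bounds

In this section the trajectory is stationary, $n\ge2$, $\delta\in(0,1)$, and $\tau\ge1$ is an integer with $\beta_\tau\le\delta/n^2$. Let $\Lambda=d\log(en)+\log(1/\delta)$.

**Theorem 2** *With probability at least $1-\delta$,*

$$\rho\,\psi(\mathcal TW-W)+(1-\gamma)\|W-V\|_\rho^2\lesssim\|v-\widehat\Pi v\|_n^2+V_{\max}^2\frac{\tau\Lambda}{n}.$$

**Remark 1** The bound involves no eigenvalue, no bound on the features and no minimal sample size. For stationary mixing chains, this answers the first technical question in Section 7 of Lazaric et al. (2012).

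**Remark 2** Truncation can create rare but large residuals. This is the reason for using $\psi$, whose linear growth makes them harmless.

We need two lemmas, both proved in the appendix.

**Lemma 3** *If $n\ge H$, then $n\|\widehat\Pi\xi\|_n^2\lesssim RV_{\max}\tau\Lambda$ with probability at least $1-\delta/2-n\beta_\tau$.*

**Lemma 4** *For each $f\in\mathcal F$ we have $\mathbb E\|v-\widehat\Pi v\|_n^2\le\|V-f\|_\rho^2$ and, with probability at least $1-\delta$,*

$$\|v-\widehat\Pi v\|_n^2\lesssim\|V-f\|_\rho^2+\|V-f\|_\infty^2\,\frac{\tau\log(en/\delta)}n.$$

**Proof [Theorem 2]** The left-hand side is at most $15RV_{\max}$, so we may assume $n\ge\max\{H,8\tau\}$.

**Step 1:** For $f\in\mathcal F$, put $e_f=\tilde f-V$ and

$$g_f(x,y)=\big[\psi\big(e_f(x)-\gamma e_f(y)\big)+(1-\gamma)e_f(x)^2\big]^{1/2}.$$

These functions are bounded by $7V_{\max}$, and $|g_f-g_{f'}|(x,y)\le2|\tilde f-\tilde f'|(x)+|\tilde f-\tilde f'|(y)$. An empirical $\epsilon/4$-cover of the truncated space on the states of a sample of pairs therefore gives an $\epsilon$-cover of $\{g_f\}$.

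Split the pairs $(X_t,X_{t+1})$, $t<n$, according to $t$ modulo $\tau+1$. Each class has at least $n/(4\tau)$ pairs. Apply Propositions 9 and 10 of the appendix to each class, with failure probability $\delta/(4n)$ in the latter, and average over the classes. With probability at least $1-\delta/4-n\beta_\tau$, every $f\in\mathcal F$ satisfies

$$\iint g_f^2\,P(dy|x)\rho(dx)\lesssim\frac1n\sum_{t<n}g_f(X_t,X_{t+1})^2+V_{\max}^2\frac{\tau\Lambda}n. \tag{3}$$

**Step 2:** Take $f=\phi^\top\hat\alpha$. By Jensen's inequality, the left-hand side of (3) dominates the quantity to be bounded.

If neither $\hat v_t$ nor $\hat v_{t+1}$ is truncated, the $\psi$-term at time $t$ is at most $(e_t-\gamma e_{t+1})^2$. Otherwise it is at most $6RV_{\max}$. A truncated coordinate has $|e_t|\ge V_{\max}$, so at most $2n\|e\|_n^2/V_{\max}^2$ pairs are of the second kind. Moreover $|e_f(X_t)|\le|e_t|$. The empirical term in (3) is thus at most

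$$\|(I-\gamma\widehat P)e\|_n^2+13(1-\gamma)\|e\|_n^2\le13S^2.$$

Theorem 1 and Lemma 3 give the claim, since $HRV_{\max}=V_{\max}^2$ and $2n\beta_\tau\le\delta/4$. ■

## 6. Finite-Sample Analysis of LSPI

Let $\mathcal P$ be the set of policies that are greedy with respect to some $\tilde f$, $f\in\mathcal F$, with ties broken by a fixed order on the actions. LSPI starts from $\pi_0\in\mathcal P$. At iteration $k$ it draws a fresh stationary trajectory of length $n$ under $\pi_k$, computes the truncated pathwise LSTD estimate $W_k$, and takes $\pi_{k+1}$ greedy with respect to $W_k$.

### 6.1 Generalization Bound for LSPI

Fix a target distribution $\sigma$. We use Assumptions 1, 2 and 4 of Lazaric et al. (2012). Their Assumption 3, on linear independence of the features, is not needed.

**Assumption 1 (Coverage)** *There are a distribution $\mu$ and a constant $C$ with $\mu\le C\rho^\pi$ for all $\pi\in\mathcal P$.*

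**Assumption 2 (Concentrability)** *Let $c(m)$ be the least constant with $\sigma P^{\pi_1}\cdots P^{\pi_m}\le c(m)\mu$ for all policies $\pi_1,\dots,\pi_m$. Then $C_{\sigma,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)<\infty$.*

**Assumption 3 (Mixing)** *The stationary chain of every $\pi\in\mathcal P$ has $\beta_m^\pi\le\bar\beta\exp(-b_0m^\kappa)$.*

Assumption 2 is printed in Lazaric et al. (2012) with $\sigma$ and $\mu$ exchanged. We use the orientation required by their proof, which is that of Antos et al. (2008). From now on, $\beta_m=\sup_{\pi\in\mathcal P}\beta^\pi_m$ and $\Gamma=CC_{\sigma,\mu}$.

**Theorem 5** *Under Assumptions 1–3, let $\tau\ge1$ be the least integer with $\beta_\tau\le\delta/(2Kn^2)$, and set $M=\min\{H,16C\tau\}$. Define*

$$E_n=\sup_{\pi\in\mathcal P}\inf_{f\in\mathcal F}\Big\{\|V^\pi-f\|_{\rho^\pi}+\|V^\pi-f\|_\infty\sqrt{\tfrac{\tau\log(enK/\delta)}n}\Big\},$$

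$$\varepsilon=E_n+V_{\max}\sqrt{\frac{\tau\,\big(d\log(en)+\log(K/\delta)\big)}n}.$$

*Then, with probability at least $1-\delta$,*

$$\|V^*-V^{\pi_K}\|_\sigma\lesssim HM\sqrt{\Gamma\log\frac{eH}M}\;\varepsilon+\frac HM\,V_{\max}\Big(1-\frac1M\Big)^K. \tag{4}$$

*The same bound holds for $(\mathbb E\|V^*-V^{\pi_K}\|_\sigma^2)^{1/2}$, with $\delta/K$ replaced by $1/n$ and $E_n$ replaced by $E_0=\sup_{\pi\in\mathcal P}\inf_{f\in\mathcal F}\|V^\pi-f\|_{\rho^\pi}$.*

**Remark 1** We have $\tau\le1+\big(b_0^{-1}\log^+(2\bar\beta Kn^2/\delta)\big)^{1/\kappa}$, and $M\sqrt{\log(eH/M)}\le H$ always. Taking $f$ to be the projection of $V^\pi$ shows that $\varepsilon$ is at most a multiple, depending on $\kappa$, of $E_0+E_1+E_2$ in Theorem 8 of Lazaric et al. (2012). So even when $M=H$, the bound saves a factor $\sqrt H$ on $E_0$ and $E_2$ and deletes their $H^4$ term. When $16C\tau<H$, it saves a further factor of about $H/(C\tau)$, and the number of iterations needed depends only logarithmically on $H$.

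**Remark 2** The mean-square bound depends on $\mathcal F$ only through $d$, $E_0$ and the policy class $\mathcal P$.

**Remark 3** Suppose that the estimates are truncated at exactly $V_{\max}$, and $\mathcal P$ is defined accordingly. Such an estimate $W'$ satisfies $\|\mathcal TW'-W'\|_\rho\le2\|W'-V\|_\rho\le2\|W-V\|_\rho$. Theorem 2 and the proof below then give (4) with $\sqrt H\varepsilon$ in place of $\varepsilon$.

The theorem rests on a propagation lemma that applies to any evaluation method.

**Lemma 6** *Under Assumptions 1 and 2, let $\pi_0,\dots,\pi_K\in\mathcal P$ and $W_0,\dots,W_{K-1}$ be possibly random, with $|W_k|\le2V_{\max}$ and $\pi_{k+1}$ greedy with respect to $W_k$. Put $b_k=\mathcal T^{\pi_k}W_k-W_k$. Suppose that a number $\eta$ and an integer $\tau\ge1$ satisfy*

$$\mathbb E\,\rho^{\pi_k}\psi(b_k)\le\eta^2\quad(k<K),\qquad H^2V_{\max}^2\beta_\tau\le\eta^2.$$

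*Then $(\mathbb E\|V^*-V^{\pi_K}\|_\sigma^2)^{1/2}$ obeys (4), with $M=\min\{H,16C\tau\}$ and $\eta$ in place of $\varepsilon$.*

**Proof [Theorem 5]** If $n<H^2$, the right-hand side of (4) exceeds $V_{\max}$ and there is nothing to prove. Otherwise $H^2V_{\max}^2\beta_\tau\le V_{\max}^2/n\le\varepsilon^2$.

Apply Theorem 2 and Lemma 4 at each iteration, conditionally on the past, with confidence parameter $\delta/(2K)$. With probability at least $1-\delta$, we get $\rho^{\pi_k}\psi(b_k)\lesssim\varepsilon^2$ for all $k<K$. Lemma 6, applied to each realization in this event, gives (4).

For the second claim, use Theorem 2 with confidence parameter $1/n$, the bound $\psi(b_k)\le6V_{\max}^2$ on the failure event, and the first part of Lemma 4. These give $\mathbb E\rho^{\pi_k}\psi(b_k)\lesssim\varepsilon^2$, and Lemma 6 applies again. ■

### 6.2 Propagation of the Error

The idea is the following. After their $\mu$-means are aligned, the values of successive policies approximately dominate a value iteration sequence. We unroll this sequence backwards, using an optimal policy for about $C\tau$ steps and $\pi_K$ from then on. Every $\tau$ steps, $\pi_K$ sends a fraction of order $1/C$ of the remaining mass to $\mu$, under which all the aligned values have the same mean. Older errors are therefore forgotten.

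**Proof [Lemma 6]** Write $P_k,\rho_k,\mathcal T_k,V^k$ for the objects associated with $\pi_k$, and $P_*,\mathcal T_*$ for those of an optimal policy. In this proof, $\theta_k$ denotes the function $\theta_\tau$ of the chain $P_k$. Set $b_K=0$ and

$$w_k=|b_k|+V_{\max}\theta_k,\qquad\chi_k=\psi(b_k)+V_{\max}^2\theta_k.$$

Then $\psi(w_k)\le2\chi_k$, $\chi_k\le7V_{\max}^2$ and $\mathbb E\rho_k\chi_k\le2\eta^2$.

**Step 1: Error sums.** An *error sum* is a function $X=\sum_ja_jQ_jw_{k_j}$ with deterministic weights $a_j\ge0$ and indices $k_j$. Its terms are of two kinds:

- in a *local term of lag $l$*, $Q_j$ is a product of $l$ policy kernels;
- in a *stationary term*, $Q_j=\rho_iQ$, where $Q$ is a product of at most $H$ policy kernels, so the term is a constant function.

Let $X^\circ$ be the same sum with $\chi$ in place of $w$. If the total weight is at most $m$, Jensen's inequality gives $\psi(X/m)\le2X^\circ/m$. By (2),

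$$\min\{X,mR\}^2\le4mX^\circ. \tag{5}$$

If $Q$ is a product of $l\ge1$ policy kernels, Assumptions 1 and 2 give

$$\mathbb E\,\sigma Q\chi_k\le2Cc(l)\eta^2. \tag{6}$$

If $H\ge16\tau$, every stationary term satisfies

$$\mathbb E\,\rho_iQ\chi_k\lesssim\Gamma\eta^2. \tag{7}$$

To see (7), note that the integers in $[2H,3H]$ carry a constant share of the weights defining $C_{\sigma,\mu}$. One of them, $m_0$, therefore has $c(m_0)\lesssim C_{\sigma,\mu}$. If $Q$ has $l$ factors, then $s=m_0-l\ge\tau+1$. The total variation distance between $\sigma P_i^s$ and $\rho_i$ is thus at most $\sigma P_i\theta_i\le Cc(1)\beta_\tau\le H^2\Gamma\beta_\tau$. Hence $\rho_iQ\chi_k\le\sigma P_i^sQ\chi_k+7\Gamma\eta^2$, and (6) gives (7).

**Step 2: The case $M=H$.** Fix $k$, and put $e=W_k-V^k$ and $y=W_k-V^{k+1}$. Since $\pi_{k+1}$ is greedy, for every policy $\pi$,

$$e=\gamma P_ke-b_k,\qquad y\le\gamma P_{k+1}y-b_k,\qquad\mathcal T^\pi V^k-V^{k+1}\le\gamma P_{k+1}y-\gamma P^\pi e. \tag{8}$$

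This yields the recursion of Munos (2003),

$$V^*-V^{k+1}\le\gamma P_*(V^*-V^k)+\gamma\big[P_{k+1}(I-\gamma P_{k+1})^{-1}+P_*(I-\gamma P_k)^{-1}\big]|b_k|.$$

So $0\le V^*-V^K\le2\gamma^KV_{\max}+X$, where $X$ has only local terms, with weight at most $2l\gamma^l$ at lag $l$ and total weight at most $2H^2$. As $V^*-V^K\le2H^2R$, we may replace $X$ by $\min\{X,2H^2R\}$. By (5) and (6), the expected squared $\sigma$-norm of this function is at most $32H^4\Gamma\eta^2$, as required.

From now on, $M=16C\tau\le H$.

**Step 3: One iteration.** Let $u_k=\mu V^k$ and $I_k=u_{k+1}-u_k=\mu(e-y)$. Define

$$A_k=\sum_{t<\tau}P_{k+1}^tw_k+6w_{k+1},\qquad B_k=\sum_{t<\tau}P_k^tw_k+6w_k,\qquad s_k=\rho_{k+1}A_k+\rho_kB_k.$$

The error sum $s_k$ is stationary and has weight at most $14\tau$. Put $\bar y=\rho_{k+1}y$ and $\bar e=\rho_ke$. Iterating the first two relations of (8) $\tau$ times and using (1) gives

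$$y\le\gamma^\tau\bar y+A_k,\qquad|e-\gamma^\tau\bar e|\le B_k. \tag{9}$$

Integrating, we get $(1-\gamma^\tau)\bar y\le\rho_{k+1}A_k$ and $(1-\gamma^\tau)|\bar e|\le\rho_kB_k$. Since $1-\gamma^\tau\ge\tau/(2H)$, it follows that

$$-I_k\le\gamma^\tau(\bar y-\bar e)+Cs_k\le3Hs_k/\tau. \tag{10}$$

The function $\gamma^\tau\bar y+A_k-y$ is nonnegative, so Assumption 1 gives

$$\gamma^\tau\bar y-\mu y\le C\big(\rho_{k+1}A_k-(1-\gamma^\tau)\bar y\big).$$

Also $\mu y=\mu e-I_k\le\gamma^\tau\bar e+C\rho_kB_k-I_k$. With $\vartheta=\gamma^\tau+C(1-\gamma^\tau)\ge1$, these combine to

$$\vartheta(\bar y-\bar e)\le Cs_k-I_k-C(1-\gamma^\tau)\bar e\le2Cs_k-I_k.$$

Set $\lambda=\gamma^{\tau+1}/\vartheta$ and $F_k^\pi=P_{k+1}A_k+P^\pi B_k$. The last relation of (8), together with (9), now gives

$$\mathcal T^\pi V^k\le V^{k+1}-\lambda I_k+2Cs_k+F_k^\pi. \tag{11}$$

From $\vartheta\le1+(C-1)\tau/H$ we obtain $0\le1-\lambda\le(C\tau+1)/H\le2C\tau/H$.

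**Step 4: Unrolling.** Define

$$Z_k=V^k+u_K-u_k,\qquad g_k=(1-\lambda)I_k-(1-\gamma)(u_K-u_k)+2Cs_k.$$

Then (11) reads $\mathcal T^\pi Z_k\le Z_{k+1}+g_k+F_k^\pi$. Consequently,

$$(\mathcal T^\pi)^lZ_{k-l}\le Z_k+\sum_{i<l}\gamma^ig_{k-1-i}+F^\pi_{k,l},\qquad F^\pi_{k,l}=\sum_{i<l}(P^\pi)^iF^\pi_{k-1-i}. \tag{12}$$

The error sum $F^\pi_{k,l}$ has lags in $[1,l+\tau-1]$, weight at most $14j$ at lag $j$, and total weight at most $14l\tau$.

Let $D_k=V^K-Z_k$ and $x_k=\rho_KD_k$. Note that $\mu D_k=0$ and $|x_k|\le4V_{\max}$. Apply (12) with $\pi=\pi_K$ and $l=\tau$, and apply (1) to $V^K-V^{k-\tau}$. This gives

$$D_k\le\gamma^\tau x_{k-\tau}+\sum_{i<\tau}\gamma^ig_{k-1-i}+F^{\pi_K}_{k,\tau}+4w_K. \tag{13}$$

Put $p=1/(16C)$. The measure $\rho_K-p\mu$ is nonnegative and has mass $1-p$. Integrating (13) against it yields

$$x_k\le(1-p)\Big(\gamma^\tau x_{k-\tau}+\sum_{i<\tau}\gamma^ig_{k-1-i}\Big)+\rho_K\big(F^{\pi_K}_{k,\tau}+4w_K\big). \tag{14}$$

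Let $J=\lceil C\tau\rceil$, so that $M/16\le J\le M/8$. If $K<J+\tau$, the last term of (4) exceeds $V_{\max}/2$ and we are done. Otherwise, discard fewer than $\tau$ initial iterations so that $K-J$ is a positive multiple of $\tau$. This changes $(1-1/M)^K$ by a factor of at most 2.

Set $G=\mathcal T_*^JV^K-V^K$. Since $Z_K=V^K$, (12) for the optimal policy gives

$$G\le\sum_{i<J}\gamma^ig_{K-1-i}+F^{\pi^*}_{K,J}+\gamma^JP_*^JD_{K-J}.$$

Substitute (13) once, and then (14) repeatedly until $x_0$ is reached. With $\omega_i=\gamma^i(1-p)^{\lfloor(i-J)_+/\tau\rfloor}$, the result is

$$G\le\sum_{i<K}\omega_ig_{K-1-i}+X_1+4V_{\max}\omega_{K-1} \tag{15}$$

for an error sum $X_1$.

Call an error sum *short* if its local terms have lags $l\in[1,3J]$ with weight $\lesssim l$ at lag $l$, and its stationary terms have total weight $\lesssim J^2$. The local part of $X_1$ is $F^{\pi^*}_{K,J}+P_*^J(F^{\pi_K}_{K-J,\tau}+4w_K)$, and its stationary part has weight at most $18\tau^2/p$. Hence $X_1$ is short.

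**Step 5: The constants in (15).** The weights have two properties:

$$\omega_i\le2(1-1/M)^i,\qquad\sum_{i\ge j}\omega_i\ge2C\tau\,\omega_j. \tag{16}$$

The first follows from $(1-p)^{1/\tau}\le1-1/M$ and $(1-p)^{J/\tau+1}\ge13/16$. For the second, each $0\le i\le4C\tau$ has

$$\omega_{j+i}/\omega_j\ge\gamma^i(1-p)^{\lceil i/\tau\rceil}\ge\tfrac34\cdot\tfrac{11}{16}>\tfrac12.$$

Put $\Omega_j=(1-\gamma)\sum_{i\ge j}\omega_i-(1-\lambda)\omega_j$. By (16), we have $\Omega_j\ge0$ and $\sum_j\Omega_j\le2M^2/H$. Using $u_K-u_{K-1-i}=\sum_{j\le i}I_{K-1-j}$ and exchanging sums,

$$\sum_{i<K}\omega_ig_{K-1-i}=-\sum_{j<K}\Omega_jI_{K-1-j}+2C\sum_{i<K}\omega_is_{K-1-i}+(1-\gamma)(u_K-u_0)\sum_{i\ge K}\omega_i.$$

Because $\Omega_j\ge0$, (10) bounds the first sum by a stationary error sum of weight $\lesssim M^2$. The second sum is stationary, with weight $\lesssim C\tau M$. The last term is at most $4RM(1-1/M)^K$. We conclude that

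$$G\le X+t_K,\qquad X\text{ short},\qquad0\le t_K\lesssim V_{\max}(1-1/M)^K, \tag{17}$$

with $t_K$ deterministic.

**Step 6: From $G$ to the loss.** Let $\bar v=\gamma^\tau\rho_KV^K$. By (1), $|V^K-\bar v|\le\tau R+2V_{\max}\theta_K$. Also $|(\gamma^J-\gamma)\bar v|\le(J-1)R$. Therefore

$$G\le(J+1)R+\gamma^JP_*^JV^K-\gamma P_KV^K\le4JR+2V_{\max}(P_*^J+P_K)\theta_K.$$

Together with (17), this shows that $G'=(G-t_K)_+$ is at most $\min\{X,4JR\}+2V_{\max}(P_*^J+P_K)\theta_K$. A short sum has total weight $\lesssim J^2$, so (5) gives

$$G'^2\lesssim J^2\big(X^\circ+(P_*^J+P_K)\chi_K\big). \tag{18}$$

Now $V^*-V^K=\sum_{i\ge0}\gamma^{iJ}P_*^{iJ}G$ and $1-\gamma^J\ge J/(2H)$. Thus

$$0\le V^*-V^K\le2Ht_K/J+Y,\qquad Y=\sum_{i\ge0}\gamma^{iJ}P_*^{iJ}G'.$$

The Cauchy–Schwarz and Jensen inequalities give

$$Y^2\le\Big(\sum_{i\ge0}\frac{\gamma^{iJ}}{i+1}\Big)\sum_{i\ge0}(i+1)\gamma^{iJ}P_*^{iJ}G'^2.$$

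The first factor is $\lesssim\log(eH/M)$. By (6), (7) and (18),

$$\mathbb E\|Y\|_\sigma^2\lesssim J^2\eta^2\log\frac{eH}M\,\sum_{i\ge0}(i+1)\gamma^{iJ}\Big(C\sum_{l=1}^{3J}l\,c(iJ+l)+J^2\Gamma\Big).$$

Each $m=iJ+l$ arises from at most three pairs $(i,l)$. For these, $(i+1)l\le3m$ and $\gamma^{iJ}\lesssim\gamma^{m-1}$. The first part of the sum is therefore $\lesssim H^2\Gamma$. The second equals $J^2\Gamma/(1-\gamma^J)^2\le4H^2\Gamma$. Since $M/16\le J\le M/8$, the lemma follows. ■

### 6.3 Negative Results for LSPI

The first example shows that the product of horizon, mixing time and $\sqrt\Gamma$ in front of the approximation error is necessary. It builds on the chain of Bertsekas and Tsitsiklis (1996) and its aggregated versions in Russo (2020). The new ingredient is that the aggregation error moves with the policy, which keeps it small in $\ell_2$ for every policy.

**Theorem 7** *Let $N\ge2400$ be an integer, $H\ge N$ and $\Gamma_0\ge12N^2$. There are a finite MDP, a space $\mathcal F$, distributions $\sigma,\mu$ and a policy $\pi_0\in\mathcal P$ with*

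$$C=4,\qquad C_{\sigma,\mu}\le\Gamma_0,\qquad\beta_m\le\big(1-\tfrac1{4N}\big)^m,\qquad E_0\lesssim\Gamma_0^{-1/2},$$

*such that, for every $K\equiv-1\pmod N$, with probability tending to one as $n\to\infty$,*

$$\|V^*-V^{\pi_K}\|_\sigma\ge HN/8\gtrsim HN\sqrt\Gamma\,E_0.$$

**Remark 1** For model-based evaluation in this MDP, Lemma 6 applies with $\eta$ of order $\Gamma_0^{-1/2}$ and $\tau\lesssim N\log(H\Gamma_0)$. For large $K$ it gives the upper bound $HN$, up to logarithms. The bounds thus match over the whole range of mixing times, from a constant to $H$.

**Proof** **Step 1: The MDP.** The states are $a_0$ and $a_i,y_i,x_i$ for $1\le i\le N$. Let $\nu$ put mass $1/2$ on $a_N$, mass $N/\Gamma_0$ on each state other than $a_0$ and $a_N$, and the remainder, at least $1/4$, on $a_0$.

With probability $1/N$ the next state is drawn from $\nu$. Otherwise $a_0$ stays in place, $x_i$ and $y_i$ move to $a_i$, and $a_i$ moves to $a_{i-1}$ under the action *go* or to $y_i$ under the action *stay*. We then modify the transitions from the states $x_i$:

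- for $i\ge2$, probability $p_i=300/(iN)$ is moved from $a_i$ to $a_{i-2}$;
- for $i=1$, probability $p_1=1/N^2$ is moved from $a_N$ to $a_{N-1}$.

Put $g=\gamma(1-1/N)$, so that $g\ge1-2/N$ and $1/N\le1-g^2\le4/N$. Staying at $a_i$ has reward $-(1-g^2)i^2$. All other rewards are zero, so $V^*=0$. Let $\mathcal F=\{f:f(x_i)=f(y_i)\text{ for all }i\}$.

Under every policy, $\rho(x_i)=1/\Gamma_0$, every state has mass at least $1/\Gamma_0$, and $\rho(a_0)\ge1/4$. Let $\mu$ put $1/\Gamma_0$ on each state except $a_0$, and the rest on $a_0$. Then $\mu\le4\rho$, and $c(m)\le\Gamma_0$ for any $\sigma$. Each transition reaches $a_0$ with probability at least $1/(4N)$, which gives the mixing bound.

Below we subtract from each value function its value at $a_0$, which removes the restart term from the Bellman equations. For such a function $U$, write $\Delta_i=U(a_{i-2})-U(a_i)$ for $i\ge2$, and $\Delta_1=U(a_{N-1})-U(a_N)$.

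**Step 2: Approximation error.** Take the true value $U$ of any policy, and put $v_i=-U(a_i)$. Then $v_i=i^2$ under *stay* and $v_i=gv_{i-1}$ under *go*. Hence $0\le v_i\le i^2$ and $(v_{i-1}-v_i)_+\le2i^2/N$. Summation by parts gives $\sum_i(v_i-v_{i-1})/i\le2N$, and so $\sum_i|v_i-v_{i-1}|/i\le6N$. It follows that $\sum_ip_i|\Delta_i|\le3601$.

Since $U(x_i)-U(y_i)=\gamma p_i\Delta_i$, changing the value function only at the states $x_i$ shows that $E_0\le3601/\sqrt{\Gamma_0}$.

**Step 3: The cycle.** Let $\pi^{(j)}$ stay at $a_j$ only. Its model-based LSTD solution satisfies the Bellman equation at each $a_i$, and on $\rho$-average over each pair $\{x_i,y_i\}$. It is the value function of the merged chain, so truncation does not affect it. In particular,

$$U(y_i)=gU(a_i)+\gamma s_ip_i\Delta_i,\qquad s_i=\frac{\rho(x_i)}{\rho(x_i)+\rho(y_i)}.$$

We have $s_i=1/2$ for $i\ne j$. Following the path from $a_N$ gives $\rho(y_j)\ge(1-1/N)^N/(4N)\ge1/(16N)$, so $s_j\le2/N$.

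Moreover, $U(a_i)=0$ for $i<j$ and $U(a_i)=-g^{i-j}L$ for $i\ge j$, where

$$(1-g^2)(j^2-L)=g\gamma s_jp_j\Delta_j,\qquad|\Delta_j|\le|L|.$$

As $s_jp_j/(1-g^2)\le1/(4j)$, this gives $|L-j^2|\le j/2$.

The estimated advantage of *stay* over *go* is $-L<0$ at $a_j$. At $a_i$ with $i\ne j$, it is

$$-(1-g^2)\big(i^2+U(a_i)\big)+\tfrac12g\gamma p_i\Delta_i.$$

The first term is negative, and $\Delta_i\le0$ except in two cases.

- If $i=j+1$, then $\Delta_i=gL$ and $(j+1)^2-gL\le7j$. The advantage is at least $-28j/N+30j/N>0$.
- If $j=N$ and $i=1$, then $\Delta_1=L$. The advantage is at least $-4/N+1/5>0$.

The greedy step therefore maps $\pi^{(j)}$ to $\pi^{(j+1)}$ for $j<N$, and $\pi^{(N)}$ to $\pi^{(1)}$. Start from $\pi_0=\pi^{(1)}$. All comparisons are strict, and pathwise LSTD converges to the model-based solution by the ergodic theorem. Hence $\pi_K=\pi^{(N)}$ with probability tending to one.

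Let $\sigma$ be the stationary distribution of $\pi^{(N)}$. From $\sigma(a_N)\ge1/(4N)+(1-1/N)^2\sigma(a_N)$ we get $\sigma(a_N)\ge1/8$. The loss is at least $|\sigma V^{\pi^{(N)}}|=H(1-g^2)N^2\sigma(a_N)\ge HN/8$. ■

The second example concerns the estimation error. It shows that a bound which is independent of the conditioning of the features, and polylogarithmic in $1/\delta$, must be of order at least $H^2R/\sqrt n$ up to logarithms.

**Theorem 8** *Let $\gamma\ge1/2$ and $n\ge100H^2$. There is a three-state MDP with $d=2$, $E_n=0$, $\Gamma\le2$ and $\beta_1=0$ such that, for every $K\ge1$, with probability at least $1/(6n)$,*

$$\|V^*-V^{\pi_K}\|_\sigma\ge\frac{H^2R}{300\sqrt n}.$$

**Proof** The states are $x_+,x_-,z$. The features are $1$ and $\varphi$, with $\varphi(x_\pm)=\pm1$ and $\varphi(z)=\sqrt n$. From any state, the next state is $z$ with probability $1/n$. Otherwise it is $x_+$ with probability $2/3$ under action 1 and $1/3$ under action 2, and $x_-$ in the remaining cases. The rewards of the two actions are $R$ and $R-\Delta$, with $\Delta=V_{\max}/(300\sqrt n)$.

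Greedy policies are constant. They generate independent states and have constant values $V\ge V_{\max}/2$. Taking $\mu$ to be the average of the two transition laws gives $C=3/2$ and $c(m)\le4/3$.

Consider the event that the last trajectory visits $z$ only at time $n$, and visits each of $x_\pm$ at least $n/4$ times. By Hoeffding's inequality, its probability is at least $1/(2en)\ge1/(6n)$. On this event, write the LSTD error as $\alpha_1+\alpha_2\varphi$. Then $A(\alpha_1,\alpha_2)^\top=-\gamma V(1,\sqrt n)^\top$, where, with $\varphi_t=\varphi(X_t)$,

$$A_{11}=\frac nH+\gamma,\quad A_{12}=\frac1H\sum_t\varphi_t+\gamma\varphi_1,\quad A_{21}=\frac1H\sum_t\varphi_t+\gamma\sqrt n,\quad0<A_{22}\le4n.$$

The symmetric part of $A$ is positive definite, so $0<\det A\le17n^2/H$. Also $\sqrt nA_{11}-A_{21}\ge(n-1)(\sqrt n-1)/H$. Cramer's rule gives $\alpha_2\le-V_{\max}/(80\sqrt n)$.

By Theorem 1, the error at $x_\pm$ is at most $6V_{\max}\sqrt{H/n}\le V_{\max}$, so these two values are not truncated. The estimated advantage of action 2 is then $\frac23\gamma(1-1/n)|\alpha_2|-\Delta>0$. LSPI selects it and loses $H\Delta$ at every state. ■

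## 7. Conclusions

The coverage and mixing conditions that make on-policy evaluation possible also limit how long its errors affect policy iteration. Combined with a direct bound on the Bellman residual, this gives an analysis of LSPI that needs no eigenvalue condition and whose horizon dependence is tight up to logarithms.

**Technical issues.** Two questions remain open.

1. *Dependence on $C$.* Theorem 7 has $C=4$. It shows that $M$ must grow linearly with the mixing time, but does not settle its dependence on $C$.
2. *Moderate confidence.* Theorem 8 relies on an event of probability of order $1/n$ involving the last sample. The estimation error may be smaller at a constant confidence level.

Both lower bounds concern LSPI, and we make no minimax claim over other algorithms.

## Appendix A.

We state the two results borrowed from the literature, and then prove Lemmas 3 and 4.

### A.1 Known Inequalities

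**Proposition 9 (Yu, 1994)** *Take $q$ blocks of a stationary process, each starting at least $\tau$ steps after the previous one ends. Their joint law is within $q\beta_\tau$ in total variation of the product of their marginal laws.*

**Proposition 10 (Györfi et al., 2002, Theorems 11.2 and 9.4; see also Lazaric et al., 2012, Appendix A.1)** *Let $\mathcal G$ be a class of functions bounded by $B$, and let $Y_1,Y_2,\dots$ be i.i.d. Write $\|\cdot\|$ for the population $\ell_2$-norm, $\|\cdot\|_q$ for the empirical norm on $q$ samples, and $\mathcal N_2$ for the empirical covering number. Then*

$$\mathbb P\big(\exists g\in\mathcal G:\|g\|>2\|g\|_q+\epsilon\big)\le3\,\mathbb E\,\mathcal N_2\big(\tfrac{\sqrt2}{24}\epsilon,\mathcal G,Y_1^{2q}\big)\,e^{-q\epsilon^2/(288B^2)}.$$

*If $\mathcal G$ is the truncation at $B$ of a linear space of dimension at most $d$, then on any sample $\mathcal N_2(\epsilon,\mathcal G)\le3(12eB^2/\epsilon^2)^{2(d+1)}$ for $0<\epsilon<B/2$.*

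### A.2 Projected Noise

We use the recursive least-squares decomposition of Lai and Wei (1982) and the exchangeability argument for leverage scores in random order (Cohen et al., 2016; Gohda and Kakimura, 2019). Applying the latter to whole blocks allows the variances to telescope inside each block.

**Proof [Lemma 3]** Put $\ell=\log(10/\delta)$. We use five events, each failing with probability at most $\delta/10$.

**Step 1: Short-term values.** Write $V=U+\gamma^\tau P^\tau V$, where $U=\sum_{t<\tau}\gamma^tP^tr^\pi$. Then $|U|\le B:=R\min\{\tau,H\}$ and $|U-\gamma PU|\le2R$. Define $\zeta$ as $\xi$ was defined, with $U$ in place of $V$.

By (1), $\mathbb E(\xi_t-\zeta_t)^2\le\operatorname{Var}_\rho(P^\tau V)\le4V_{\max}^2\beta_\tau$. By Markov's inequality, with probability at least $1-\delta/10$,

$$n\|\xi-\zeta\|_n^2\le40V_{\max}^2/n\le40RV_{\max}.$$

It remains to bound $\widehat\Pi\zeta$.

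**Step 2: Leverages.** Let $\phi_t=\phi(X_t)$, $\Sigma_t=\sum_{s\le t}\phi_s\phi_s^\top$ and, with $0/0=0$,

$$h_t=\phi_t^\top\Sigma_t^+\phi_t=\sup_{f\in\mathcal F}\frac{f(X_t)^2}{\sum_{s\le t}f(X_s)^2},\qquad\hat\zeta_t=\phi_t^\top\Sigma_{t-1}^+\sum_{s<t}\phi_s\zeta_s.$$

Adding observation $t$ raises the residual sum of squares of the regression of $\zeta$ on $\phi$ by $(1-h_t)(\zeta_t-\hat\zeta_t)^2$. This is the Sherman–Morrison formula when $\phi_t$ is in the range of $\Sigma_{t-1}$. Otherwise $h_t=1$ and the increase is zero. With $z_t=(1-h_t)\hat\zeta_t$, we obtain

$$n\|\widehat\Pi\zeta\|_n^2\le\sum_th_t\zeta_t^2+\sum_t(2z_t\zeta_t-z_t^2).$$

Given $X_1,\dots,X_t$, the variable $z_t$ is fixed, and $\zeta_t$ is centered and lies in an interval of length $2B$. By Hoeffding's lemma, $\exp\big((2z_t\zeta_t-z_t^2)/(2B^2)\big)$ has conditional mean at most one. The second sum is thus at most $2B^2\ell$ with probability at least $1-\delta/10$.

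**Step 3: Telescoping.** Cut $\{1,\dots,n-1\}$ into consecutive blocks of length $\tau$, the last possibly shorter. Let $\bar h_t$ be the running maximum of $h$ within the current block, and let $Z$ be the sum of the block maxima. With $m_t=\gamma PU(X_t)$, squaring $\gamma U(X_{t+1})=m_t+\zeta_t$ gives

$$\zeta_t^2\le U(X_{t+1})^2-U(X_t)^2+4RB-2m_t\zeta_t.$$

Since $\bar h_t$ is nondecreasing within each block, summation by parts yields

$$\sum_{t<n}\bar h_t\zeta_t^2\le(B^2+4RB\tau)Z+8B^2\sum_{t<n}x_t,\qquad x_t=-\frac{\bar h_tm_t\zeta_t}{4B^2}.$$

The $x_t$ are martingale differences with $|x_t|\le1/2$ and $x_t^2\le\bar h_t\zeta_t^2/(16B^2)$. From $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we get $\sum x_t\le\sum x_t^2+\ell$ with probability at least $1-\delta/10$. Rearranging,

$$\sum_th_t\zeta_t^2\le10RB\tau Z+16B^2\ell.$$

**Step 4: The block maxima.** Number the complete odd blocks $j=1,2,\dots$. Let $G_j$ be the sum of $\phi_t\phi_t^\top$ over block $j$, and put $\bar G_j=G_1+\dots+G_j$. By the variational formula for $h_t$, its maximum over block $j$ is at most

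$$Z_j=\sup_\alpha\frac{\alpha^\top G_j\alpha}{\alpha^\top\bar G_j\alpha}\le\min\big\{1,\operatorname{tr}(G_j\bar G_j^+)\big\}.$$

Suppose first that the blocks are independent. Condition on the unordered collection $\{G_1,\dots,G_j\}$ and on all later matrices. This fixes $Z_i$ for $i>j$, and by exchangeability the conditional mean of $Z_j$ is at most $d/j$. Using $e^z\le1+2z$ on $[0,1]$ and conditioning successively for $j=1,2,\dots$, we find

$$\mathbb E\exp\Big(\sum_jZ_j\Big)\le\prod_j(1+2d/j)\le(en)^{2d}.$$

So $\sum_jZ_j\le2d\log(en)+\ell$ with probability at least $1-\delta/10$. The even blocks are treated in the same way, and the incomplete block contributes at most one. Proposition 9 removes the independence at a total cost of $n\beta_\tau$.

Thus $Z\lesssim\Lambda$. Since $B^2\le RB\tau\le RV_{\max}\tau$, the four steps prove the lemma. ■

### A.3 Empirical Approximation Error

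**Proof [Lemma 4]** We have $n\|v-\widehat\Pi v\|_n^2\le\sum_t(V-f)(X_t)^2$, which gives the first claim. The second is immediate if $\tau>n$. Otherwise, split the indices modulo $\tau$. For $q$ independent samples, Bernstein's inequality bounds the sum by

$$2q\|V-f\|_\rho^2+2\|V-f\|_\infty^2\log(2\tau/\delta)$$

with probability at least $1-\delta/(2\tau)$. Sum over the $\tau$ classes and apply Proposition 9, at a total cost of $n\beta_\tau\le\delta/2$. ■
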